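# The price of degenerate components for the Lasso in finite mixtures of multivariate Gaussian regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known $\ell_1$-oracle inequalities for the Lasso in mixtures of Gaussian regressions require a floor on the variances and a floor on the proportions, and they deteriorate polynomially when either floor is small. We determine the true dependence, up to logarithmic factors. Let $\theta$ be the largest of $n^{-1/3}$ and of four floors: on the standard deviations, on the proportions, on the ratio of scales between components, and on the ratio of the two shortest axes of a component. We prove an oracle inequality with a regularization parameter of order $(n\theta)^{-1/2}$. We also construct a design on which no point of the Lasso path has a loss of smaller order. Thus only the best constraint matters, and the rate becomes $n^{-1/3}$ when all of them are loose.

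## Introduction

Mixtures of regressions describe data in which the relation between response and covariates changes from one hidden group to another. When the covariates are numerous, a standard estimator adds the Lasso penalty of Tibshirani [14] to the negative log-likelihood. Städler, Bühlmann and van de Geer, in [12], study this estimator under restricted eigenvalue and margin conditions. The order of the regularization parameter is refined by van de Geer in [15].

Following Massart and Meynet [7], one can also look for $\ell_1$-oracle inequalities, which need no such conditions. They are proved by Meynet in [8] for a scalar response, by Devijver in [5] for a multivariate response, and by Nguyen et al. in [9] for mixtures of experts. All these results bound the parameters. If $A_\Sigma$ bounds the inverse covariance matrices and $a_\pi$ is the smallest allowed proportion, the regularization parameter in [5] is at least of order
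$$A_\Sigma\Big(A_\Sigma\vee\frac1{a_\pi}\Big)\frac1{\sqrt n}.$$
The dependence on $A_\Sigma$ is polynomial in [8] and [9] too.

Some constraint is needed, because the likelihood is unbounded when a component collapses (Day [4]). But the constraints are chosen without knowing the truth, so one wants them to be loose. In fixed dimension this does not affect consistency: Tanaka and Takemura, in [13], allow an exponentially small floor on the scales. Hathaway, in [6], bounds the ratios of the scales instead. In this paper, we ask what loose constraints really cost the Lasso in high dimension.

We take the noise level of the truth as the unit. For the two constants above, the answer is, up to logarithms,
$$\Big(A_\Sigma^{1/4}\wedge a_\pi^{-1/2}\wedge n^{1/6}\Big)\frac1{\sqrt n}.$$
The maximum has become a minimum, and the cost saturates at $n^{-1/3}$. A constraint of Hathaway's type can replace either floor. So can a constraint on the shape of the components, which exists only for a multivariate response. The lower bound holds for all values of the regularization parameter simultaneously, so no data-driven tuning can avoid it.

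The mechanism is the following. About $nt$ observations lie within distance $t$ of a given hyperplane. A spare component of weight $t$ and width $t$ can interpolate them, in the normal direction, with coefficients of $\ell_1$-norm $t\sqrt{nt}$. It gains about $t$ in average log-likelihood, so it is profitable when $\lambda\ll(nt)^{-1/2}$, and it then causes an error of order $t$. Each constraint forbids the values of $t$ below its floor, and the values $t\le\lambda$ are harmless.

The upper bound relies on the coding argument of Barron and Cover [1], combined with Maurey's sampling [10] as in [2, 3]. The use of divergences of arbitrary order is also described in [3]. What we add is an envelope that remains useful when a component is much thinner than the sampling error. For the lower bound, we show that a thin component cannot be hidden by the other ones.

Section 1 gives the framework and Section 2 the two theorems. In Section 3 we deduce them from three propositions, which are proved in Section 4. Two lemmas are postponed to Section 5.

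## 1. Notations and framework

### 1.1. Mixture regression model

The covariates $x_1,\dots,x_n\in\mathbb R^p$ are fixed. We normalize them by
$$\|x\|_{\max,n}^2=\frac1n\sum_{i=1}^n\max_j x_{ij}^2\le1 .$$
The responses $Y_i\in\mathbb R^q$ are independent, with densities $s_0(\cdot|x_i)$. We do not require $s_0$ to be a mixture, but we assume throughout that it has no spike.

**Assumption 1.1.** Every orthogonal projection of $Y_i$ on a line, or on a plane if $q\ge2$, has a density bounded by $1$.

The value $1$ is a choice of unit for $Y$. The assumption holds for every Gaussian mixture whose covariance matrices are at least $I$.

Let $\varphi_\Sigma$ be the density of $\mathcal N_q(0,\Sigma)$, and let $\varphi=\varphi_I$. We estimate $s_0$ by
$$s(y|x)=\sum_{r=1}^k\pi_r\,\varphi_{\Sigma_r}(y-\beta_rx),\qquad \beta_r\in\mathbb R^{q\times p},\quad \pi_r\ge0,\quad\sum_r\pi_r=1. \tag{1.1}$$
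A mixture is always considered together with its parameters. We write $\varphi_r$ for its $r$-th Gaussian density, $\rho_r$ for the sum of the absolute values of the entries of $\beta_r$, and $|s|_1=\sum_r\rho_r$. The Euclidean norm is $|\cdot|$.

### 1.2. Bounds on the parameters

Let $\sigma_r^2\le\sigma_r'^2$ be the two smallest eigenvalues of $\Sigma_r$, with $\sigma_r'=\infty$ if $q=1$. The model $S$ is the set of mixtures (1.1) such that, for all $r$,
$$A_\Sigma^{-1}I\preceq\Sigma_r\preceq\tilde A_\Sigma I, \tag{1.2}$$
$$\pi_r\ge a_\pi,\qquad \sigma_r\ge a_H\max_l\sigma_l,\qquad \sigma_r/\sigma_r'\ge a_S,\qquad \max_i|\beta_rx_i|\le A_\beta. \tag{1.3}$$
Here $A_\Sigma,\tilde A_\Sigma\in[1,\infty)$, $A_\beta\in[1,\infty]$, $a_\pi\in[0,1/k]$ and $a_H,a_S\in[0,1]$, with $a_S=0$ if $q=1$. Each constraint in (1.3) may therefore be void. We put
$$\theta_0=\max\big(A_\Sigma^{-1/2},a_\pi,a_H,a_S\big),\qquad\theta=\theta_0\vee n^{-1/3},\qquad\lambda_*=\frac1{\sqrt{n\theta}},\qquad L=\log(npA_\Sigma\tilde A_\Sigma).$$
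Note that $n^{-1/2}\le\lambda_*\le n^{-1/3}\le\theta$.

### 1.3. Losses and penalized estimator

Write $P_ng=\frac1n\sum_ig(Y_i|x_i)$. For $\lambda>0$, the Lasso estimator is
$$\hat s(\lambda)\in\operatorname*{argmin}_{s\in S}\big\{-P_n\log s+\lambda|s|_1\big\}.$$
The minimum is attained, because the criterion is continuous and coercive on a closed set of parameters. We use the losses
$$KL_n(s_0,s)=\frac1n\sum_i\int s_0\log\frac{s_0}{s},\qquad D_\alpha(s_0,s)=\frac1\alpha\Big(1-\frac1n\sum_i\int s^\alpha s_0^{1-\alpha}\Big),$$
where the $i$-th integral is taken in $y$, at $x=x_i$. In particular $D_{1/2}$ is the squared Hellinger distance $H^2=\frac1n\sum_ih_i^2$, with $h_i^2=\int(\sqrt s-\sqrt{s_0})^2$. Since $(1-u^\alpha)/\alpha$ increases to $-\log u$ when $\alpha$ decreases to $0$,
$$H^2\le D_\alpha\le KL_n\qquad\text{for }0<\alpha\le1/2.$$

Unless stated otherwise, $C$, $c$ and the constants implied by $\lesssim$ depend only on $k$ and $q$.

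## 2. Oracle inequality and lower bound

**Theorem 2.1.** *There is $\kappa\ge1$, depending only on $k$ and $q$, such that the following holds. Let $n\ge\kappa$ and $\lambda\ge\kappa L^8\lambda_*$, and put*
$$\Omega=\inf_{s\in S}\big\{KL_n(s_0,s)+\lambda|s|_1\big\}+n^{-1/3}\,\mathbf 1_{\{\theta_0<n^{-1/3}\}}+\frac{\kappa L^3}n .$$

*(a) With $\alpha=L^{-2}$,*
$$E\,H^2(s_0,\hat s(\lambda))\le E\,D_\alpha(s_0,\hat s(\lambda))\le(1+\kappa/L)\,\Omega .$$

*(b) Assume moreover that $A_\beta\le A$, $s_0\le A$ and $E\exp(|Y_i|^2/A^2)\le2$ for all $i$. There is $\kappa'$, depending only on $k,q,A$, such that, if $\Omega\le1/\kappa'$,*
$$E\,KL_n(s_0,\hat s(\lambda))\le(1+\kappa'/L)\,\Omega .$$

*The same holds if $S$ is replaced by any nonempty closed submodel.*

If $s_0\in S$ and $|s_0|_1\le1$, the smallest allowed $\lambda$ gives a risk of order at most $L^8\lambda_*$. The next theorem shows that only the logarithm can be improved.

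**Theorem 2.2.** *Fix $k\ge2$, $q\ge1$ and $u>0$, and let $b=2^{k+4}+4$. Let the constants in (1.2) and (1.3) depend on $n$ in any way such that*
$$A_\Sigma\tilde A_\Sigma\le n^u\qquad\text{and}\qquad\theta_0\le(\log n)^{-b}.$$
*For large $n$, there are a design with $p\le n$ and $|x_{ij}|\le1$, and a density $s_0\in S$ with identity covariance matrices and $|s_0|_1=1$, with the following property. With probability tending to one, for every $\lambda>0$ and every minimizer $\hat s(\lambda)$,*
$$KL_n(s_0,\hat s(\lambda))\ge H^2(s_0,\hat s(\lambda))\ge\frac{\lambda_*}{(\log n)^{b}}.$$

In the remaining case $\theta_0>(\log n)^{-b}$, the rate $\lambda_*$ is $n^{-1/2}$ up to logarithms. This is already the minimax order over an $\ell_1$-ball in the linear model [11].

As an illustration, take $k\ge2$, no floor on the proportions, and a variance floor $n^{-u}$ with $u\ge2/3$. The worst-case rates of the Lasso are then the following, up to logarithms.

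| Covariance matrices | Rate |
|---|---|
| free, or free diagonal, any $q\ge1$ | $n^{-1/3}$ |
| spherical with free variances, $q=1$ | $n^{-1/3}$ |
| spherical with free variances, $q\ge2$ (so $a_S=1$) | $n^{-1/2}$ |
| common to all components (so $a_H=1$) | $n^{-1/2}$ |

The diagonal case is covered because the proof of Theorem 2.2 uses only diagonal competitors and changes of the proportions.

**Remark 2.3.** The rate $n^{-1/3}$ comes from the penalty and not from the estimation problem. Städler et al. [12] divide the coefficients by the scale of their component, and half of this correction is enough here. Take
$$\operatorname{pen}(s)=\lambda\sum_r\frac{\rho_r}{\sqrt{\sigma_r\wedge1}},\qquad\lambda\ge\frac{\kappa L^{9/2}}{\sqrt n}.$$
Inequality (3.2) below, with $t_r=\sigma_r\wedge1$, shows that the corresponding estimator satisfies $E\,D_\alpha\le\inf_S(KL_n+\operatorname{pen})+\kappa L^3/n$, whatever the value of $\theta_0$.

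**Remark 2.4.** We have not optimized the logarithms, which are larger than in [5], and we do not track the dependence on $k$ and $q$. In Theorem 2.2 the true components coincide, which leaves a spare component to the estimator. We make no claim of optimality over truths with $k$ separated components.

## 3. Proof of the theorems

### 3.1. Notations and main propositions

The *thickness* of the component $r$ is
$$\tau_r=\max(\sigma_r,\sigma_r/\sigma_r')=\frac{\sigma_r}{\sigma_r'\wedge1}.$$

For $\alpha\in[L^{-2},1]$, let $\mathcal M_\alpha$ be the set of sums $s=\sum_r\pi_r\varphi_r$ of at most $k+1$ terms that satisfy (1.2) and have weights $\pi_r\in[n^{-1/\alpha},1]$. The weights need not add up to one.

Let $m_i=1\vee\max_j|x_{ij}|$, so that $\frac1n\sum_im_i^2\le2$. Given $s\in\mathcal M_\alpha$ and resolutions $\delta_r\ge e^{-L}$, put
$$\delta_{ri}=\delta_rm_i,\qquad v_{ri}=1\wedge\frac{\delta_{ri}^2}{\sigma_r^2},\qquad Q_{ri}(y)=(y-\beta_rx_i)^t(\Sigma_r+5\delta_{ri}^2I)^{-1}(y-\beta_rx_i).$$
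The *envelope* of $s$ at $x_i$ is
$$\bar s_i=\sum_r\bar s_{ri},\qquad\bar s_{ri}(y)=\pi_r\varphi_{\Sigma_r}(0)\exp\Big(\frac{v_{ri}-Q_{ri}(y)}2\Big).$$
Each component is widened without being lowered. Thus $\bar s_{ri}\ge\pi_r\varphi_r(\cdot|x_i)$, and
$$\int\bar s_{ri}\le\pi_re^{v_{ri}/2}\big(1+5\delta_{ri}^2/\sigma_r^2\big)^{q/2}. \tag{3.1}$$

The first proposition bounds the likelihood in terms of the envelope.

**Proposition 3.1.** *Fix $\alpha\in[L^{-2},1]$. There is a random variable $Z\ge0$, with $P(Z>z)\le e^{-z}$, such that for all $s\in\mathcal M_\alpha$ and all $\delta_r\ge e^{-L}$,*
$$\alpha P_n\log\frac s{s_0}\le\frac1n\sum_i\int\bar s_i^{\,\alpha}s_0^{1-\alpha}-1+\frac Cn\sum_r\Big(L+\log(1+\delta_r)+\frac{L\rho_r^2}{\delta_r^2}\Big)+\frac Zn .$$

The mass of the envelope may be huge. The second proposition shows that it is almost invisible for small $\alpha$.

**Proposition 3.2.** *Let $\alpha=L^{-2}$ and $n\ge C$. For all $s\in\mathcal M_\alpha$, all resolutions and all $i$,*
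$$\int\bar s_i^{\,\alpha}s_0^{1-\alpha}\le\int s^\alpha s_0^{1-\alpha}+C\alpha L^6\sum_r\frac{\delta_{ri}^2}{\tau_r\vee\delta_{ri}}+\frac{CL}n .$$

The third one says that thin components are seen by the Hellinger distance.

**Proposition 3.3.** *Let $s\in S$, $H=H(s_0,s)$ and $r\le k$.*

1. *We have $\pi_r\le6\sigma_r+3H^2$.*
2. *If $\tau_r<\theta_0/(12k)$, then $H^2\ge\theta_0/(6k)$.*
3. *Assume that each $s_0(\cdot|x_i)$ is Gaussian with identity covariance. Let $b_0=2^{k+1}$ and $K\ge C$. If $\sigma_r\le K^{-b_0}$, then*
$$\pi_r\le\frac{4\sigma_r^2}{K\tau_r}+3K^{b_0}H^2 .$$

### 3.2. Proof of Theorem 2.1

Let $\alpha=L^{-2}$ and $s\in S$. Raise to $n^{-1/\alpha}$ the weights that are smaller than this value. We get $s^+\in\mathcal M_\alpha$ with $s^+\ge s$. By subadditivity of $u\mapsto u^\alpha$ and Hölder's inequality,
$$\int (s^+)^\alpha s_0^{1-\alpha}\le\int s^\alpha s_0^{1-\alpha}+k/n .$$

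Take any $t_r\in[e^{-L/2}L^{-7},1]$. We apply Propositions 3.1 and 3.2 to $s^+$, with
$$\delta_r^2=e^{-2L}+\rho_r\sqrt{\frac{t_r}{nL^3}} .$$
For every $\delta>0$ we have $\delta^2/(\tau_r\vee\delta)\le\delta^2/t_r+t_r\mathbf 1_{\{\tau_r<t_r\}}$. Moreover $L^6e^{-2L}/t_r\lesssim1/n$ and $\log(1+\delta_r)\le1+\rho_r$. Dividing by $\alpha$, we obtain, simultaneously for all $s$ and all $(t_r)$,
$$P_n\log\frac s{s_0}+D_\alpha(s_0,s)\le C\sum_r\Big(\frac{L^{9/2}\rho_r}{\sqrt{nt_r}}+L^6t_r\mathbf 1_{\{\tau_r<t_r\}}\Big)+\frac{CL^3+L^2Z}n. \tag{3.2}$$

Choose $t_r=\theta L^{-7}$. For $\kappa$ large, the terms in $\rho_r$ add up to at most $\lambda|s|_1$. The terms with an indicator add up to at most $C\theta/L$.

- If $\theta_0<n^{-1/3}$, this is at most $n^{-1/3}$.
- Otherwise $\theta=\theta_0$. If one of the indicators is nonzero, Proposition 3.3(2) gives $\theta\lesssim H^2\le D_\alpha$. So these terms add up to at most $CD_\alpha(s_0,s)/L$.

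We now take $s=\hat s=\hat s(\lambda)$ and use its definition. For every $s'\in S$,
$$\Big(1-\frac CL\Big)D_\alpha(s_0,\hat s)\le P_n\log\frac{s_0}{s'}+\lambda|s'|_1+n^{-1/3}\mathbf 1_{\{\theta_0<n^{-1/3}\}}+\frac{CL^3+L^2Z}n. \tag{3.3}$$
Since $EZ\le1$, part (a) follows by taking expectations.

We turn to (b), where the constants may also depend on $A$. Let $c_1=1/(6k)$, and call $s\in S$ *regular* if $H^2(s_0,s)\le c_1$. By Proposition 3.3(1), the heaviest component of a regular $s$ has $\sigma_r\ge1/(12k)$. Keeping only this component gives
$$\log\frac{s_0}{s}(y|x_i)\le C(L+|y|^2). \tag{3.4}$$
By Lemma 5.2, every regular $s$ then satisfies $KL_n\le(1+C/L)D_\alpha+C/n$. Every $s\in S$, regular or not, satisfies $KL_n\lesssim L+A_\Sigma\lesssim e^L$. It is therefore enough to prove that $\hat s$ is irregular with probability $O(e^{-2L})$, because terms of order $1/n$ are at most $C\Omega/L^3$.

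Fix $s'\in S$ with $KL_n(s_0,s')+\lambda|s'|_1\le\Omega$. For $\kappa'$ large we have $\Omega\le c_1/8$, so $s'$ is regular. By (3.3), in which $1-C/L\ge1/2$, the estimator can be irregular only if
$$P_n\log\frac{s_0}{s'}-KL_n(s_0,s')>\frac{c_1}8\qquad\text{or}\qquad\frac{L^2Z}n>\frac{c_1}8 .$$
The variables $\log(s_0/s')(Y_i|x_i)$ have subexponential norm $O(L)$. Indeed, their upper tail is controlled by (3.4), and their lower tail by $E(s'/s_0)(Y_i|x_i)\le1$. By Bernstein's inequality and the tail bound on $Z$, both events have probability at most $e^{-cn/L^2}$. This is at most $e^{-2L}$, because $L^3/n\le\Omega\le1/\kappa'$.

The whole argument applies without change to a submodel. ∎

### 3.3. Proof of Theorem 2.2

Here $L\asymp\log n$, and the constants may depend on $u$. All the terms $o(\cdot)$ are uniform in $\lambda$ and in the minimizer. Put
$$K=(\log n)^4,\qquad t_1=K^{-2b_0-1}=(\log n)^{-b},\qquad\mu^2=\lambda_*/K .$$
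For large $n$ we have $\theta\le t_1$ and $a_\pi<1/k$.

**Step 1: the design.** Let $n_1$ be the power of two in $(n/4,n/2]$, let $W$ be a Hadamard matrix of order $n_1$, and let $p=n_1+1$. For $i\le n_1$, the vector $x_i$ is the $i$-th row of $W$ followed by $0$. For $i>n_1$, we take $x_i=(0,\dots,0,k\mu)$.

The truth has $k$ identical components, with weight $1/k$ and covariance $I$. The only nonzero coefficient of each is $1/k$, in position $(1,p)$. Thus $|s_0|_1=1$. The response is $\mathcal N_q(0,I)$ for $i\le n_1$ and $\mathcal N_q(\mu e_1,I)$ for $i>n_1$.

Write $G(s)=P_n\log(s/s_0)$ and $I_t=\{i\le n_1:|Y_{i1}|\le30t\}$. Let $Z$ be given by Proposition 3.1 for $\alpha=1$. We work on the event where
$$Z\le L,\qquad\max_i|Y_i|^2\le CL,\qquad P_ns_0^{-1/2}\le L,\qquad G(\varphi)\ge-\mu^2,$$
$$5nt\le|I_t|\le16nt\quad\text{for all }t\in[\theta,t_1].$$
Its probability tends to one. The first two conditions follow from tail bounds, and the third from Markov's inequality, since $\int\sqrt{s_0}\le C$. For the fourth, $G(\varphi)$ has mean at least $-\mu^2/2$ and standard deviation at most $\mu/\sqrt n=o(\mu^2)$. The last one follows from the Dvoretzky–Kiefer–Wolfowitz inequality, since $t\ge n^{-1/3}$ and $P(|Y_{11}|\le30t)\sim60t/\sqrt{2\pi}$.

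**Step 2: a thin competitor.** Let $t\in[\theta,t_1]$. Define $v\in\mathbb R^{n_1}$ by $v_i=Y_{i1}\mathbf 1_{\{i\in I_t\}}$, and let $a=W^{-1}v$. Then
$$\|a\|_1\le\sqrt{n_1}\,|a|=|v|\le120\,t\sqrt{nt}.$$
Let $s_t$ have one component of weight $t$ and covariance $\operatorname{diag}(t^2,1,\dots,1)$, whose coefficient matrix has first row $(a,0)$ and no other nonzero row. Its other $k-1$ components are equal to $\varphi$ and share the weight $1-t$ equally. Since $\theta_0\le t\le t_1$, we have $s_t\in S$.

The ratio $s_t/\varphi$ is at least $1-t$ at every observation, and at least $2-t\ge2(1-t)$ on $I_t$. Hence
$$G(s_t)\ge\log(1-t)+5t\log2-\mu^2\ge3t/2 .$$
Let $c_0=1/240$. Comparing $\hat s=\hat s(\lambda)$ with $s_t$, we get
$$G(\hat s)\ge t+\lambda|\hat s|_1\qquad\text{if }t\in[\theta,t_1]\text{ and }\lambda\le\frac{c_0}{\sqrt{nt}}. \tag{3.5}$$

**Step 3: the likelihood of an accurate minimizer.** From now on the parameters are those of $\hat s$. We assume, for a contradiction, that
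$$H^2=H^2(s_0,\hat s)\le\lambda_*K^{-b_0-1}. \tag{3.6}$$

Let $l$ be the heaviest component. We may move a little weight from $l$ to any other component $r$, without leaving $S$ or changing the penalty. By optimality, $P_n(\varphi_r/\hat s)\le P_n(\varphi_l/\hat s)\le k$.

For a set $R$ of components, put
$$f_R=\sum_{r\notin R}\pi_r\varphi_r+\frac\varphi n,\qquad\omega=\sum_{r\in R}\frac{\pi_r\varphi_r}{\hat s}.$$
At an observation where $\omega\le1/2$, we have $\log(\hat s/f_R)\le-\log(1-\omega)\le2\omega$. At any other observation, $\log(\hat s/f_R)\le\log(nA_\Sigma^{q/2}/\varphi(Y_i))\lesssim L\omega$. Therefore
$$G(\hat s)\le G(f_R)+CL\sum_{r\in R}\pi_r. \tag{3.7}$$

Take $R=\{r:\pi_r<1/n\text{ or }\rho_r>\sigma_r\sqrt{n\pi_r}\}$, so that $f_R\in\mathcal M_1$. We apply Proposition 3.1 to $f_R$, with $\alpha=1$. We use the resolution $e^{-L}$ for the term $\varphi/n$, and for $r\notin R$ we take
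$$\delta_r^2=e^{-2L}\vee\frac{\rho_r\sigma_r}{\sqrt{n\pi_r}}\le\sigma_r^2 .$$
Here $m_i=1$, so the right side of (3.1) is at most $\pi_r(1+C\delta_r^2/\sigma_r^2)$. Together with (3.7), this gives
$$G(\hat s)\lesssim L\sum_{r=1}^kB_r+\frac Ln,\qquad B_r=\min\Big(\pi_r,\frac{\rho_r}{\sigma_r}\sqrt{\frac{\pi_r}n}\Big).$$

Let $0<t\le t_1$. If $\sigma_r>K^{-b_0}$, then $B_r\le\rho_r/\sqrt{nKt}$. Otherwise, by Proposition 3.3(3), either $\pi_r\le6K^{b_0}H^2$ or $\pi_r\le8\sigma_r^2/(K\tau_r)$. In the second case there are two possibilities:

- if $\tau_r\ge t$, then $B_r\le3\rho_r/\sqrt{nKt}$;
- if $\tau_r<t$, then $B_r\le8t/K$, because $\sigma_r\le\tau_r$.

Since $L=o(\sqrt K)$, we deduce from (3.6) that
$$G(\hat s)\le o(1)\Big(\frac{|\hat s|_1}{\sqrt{nt}}+t\,\mathbf 1_{\{\min_r\tau_r<t\}}+\lambda_*\Big)\qquad\text{for all }t\in(0,t_1]. \tag{3.8}$$

**Step 4: the three ranges of $\lambda$.**

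*Large values: $\lambda\ge c_0\lambda_*$.* Take $t=\theta/(12k)$ in (3.8). If $\theta=\theta_0$, the indicator vanishes, by Proposition 3.3(2) and (3.6). If $\theta=n^{-1/3}$, then $t\le\lambda_*$. In both cases $G(\hat s)\le o(\lambda_*)(1+|\hat s|_1)$. Comparison with $\varphi\in S$ gives $\lambda|\hat s|_1\le G(\hat s)+\mu^2$, and so $|\hat s|_1=o(1)$.

Let $i>n_1$. The half-space $\{y_1>0\}$ has probability at least $1/2+\mu/3$ under $s_0(\cdot|x_i)$. By Proposition 3.3(1), its probability under $\hat s(\cdot|x_i)$ is at most
$$\frac12+\sum_r\pi_r\Big(1\wedge\frac{k\mu\rho_r}{\sigma_r}\Big)\le\frac12+6k\mu|\hat s|_1+3kH^2=\frac12+o(\mu).$$
The total variation distance is at most $h_i$, so $h_i\ge\mu/4$ for at least half of the indices. Thus $H^2\ge\lambda_*/(32K)$, which contradicts (3.6).

*Intermediate values: $\lambda=c_0/\sqrt{nt}$ with $t\in[\theta,t_1]$.* Since $\lambda_*\le t$, inequality (3.8) gives $G(\hat s)\le o(1)(\lambda|\hat s|_1+t)$. This contradicts (3.5).

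*Small values: $\lambda\le c_0/\sqrt{nt_1}$.* By (3.5), $G(\hat s)\ge t_1$. Take now $R=\{r:\sigma_r\le t_1/K\}$. By (3.7) and Proposition 3.3(1), $G(\hat s)\le G(f_R)+o(t_1)$.

At each $x_i$, the function $f_R-s_0$ is Lipschitz in $y$ with constant at most $L^C$. The integral of its positive part is at most $h_i+1/n$, because $f_R\le\hat s+\varphi/n$. Integrating over a small ball around any point, we deduce that
$$\sup_y(f_R-s_0)\le\varepsilon_i:=L^C(h_i+1/n)^{1/(q+1)} .$$
We use $\log(1+z)\le4z^{1/4}$, and then the inequalities of Cauchy–Schwarz and Jensen:
$$G(f_R)\le4\Big(\frac1n\sum_i\varepsilon_i^{1/2}\Big)^{1/2}\big(P_ns_0^{-1/2}\big)^{1/2}\le L^C(H+1/n)^{1/(4q+4)} .$$
As $H^2\le n^{-1/3}$, this is $o(t_1)$, which is again a contradiction.

Hence (3.6) fails for every $\lambda$ and every minimizer. Since $K^{b_0+1}\le(\log n)^b$, the theorem is proved. ∎

## 4. Proofs of Propositions 3.1, 3.2 and 3.3

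### 4.1. Proof of Proposition 3.1

We build a random function $g$, with values in a countable family, that dominates $s$ in geometric mean and is dominated by $e^{1/n}\bar s$ in arithmetic mean.

*Discretization.* Let $c_r=\pi_r\varphi_{\Sigma_r}(0)$. We choose $c_r'$ and $\Gamma_r$, in two fixed finite sets, such that
$$c_r\le c_r'\le e^{1/n}c_r,\qquad\Sigma_r\preceq\Gamma_r\preceq\Sigma_r+e^{-2L}I .$$
These sets can be taken of log-cardinality $O(L)$, by (1.2) and because $\log c_r$ ranges over an interval of length $O(L^3)$.

Let $j_r\ge0$ be the integer such that $d_r=2^{j_r}e^{-L}$ lies in $(\delta_r/2,\delta_r]$. Put $J_r=1\vee\lceil\rho_r/d_r\rceil$ and $d_{ri}=d_rm_i$.

*Sampling.* Draw $J_r^2$ independent $q\times p$ matrices. Each is equal to the elementary matrix of position $(z,j)$, multiplied by the sign of $\beta_{r,zj}$, with probability $|\beta_{r,zj}|/(d_rJ_r)$. It is zero with the remaining probability. Let $\tilde\beta_r$ be their sum multiplied by $d_r/J_r$, and let $\tilde E$ be the expectation over this sampling.

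The vector $\zeta=(\tilde\beta_r-\beta_r)x_i$ is centered. By independence and Hoeffding's lemma,
$$\tilde E|\zeta|^2\le d_{ri}^2,\qquad\tilde Ee^{\langle w,\zeta\rangle}\le e^{d_{ri}^2|w|^2/2}\quad\text{for all }w\in\mathbb R^q. \tag{4.1}$$
Put $\Gamma_{ri}=\Gamma_r+2d_{ri}^2I$ and $u_{ri}=d_{ri}^2\|\Gamma_{ri}^{-1}\|_{\rm op}$, so that $u_{ri}\le v_{ri}$. Define $g_i=\sum_rg_{ri}$, where
$$g_{ri}(y)=c_r'\exp\Big(\frac{u_{ri}}2-\frac12(y-\tilde\beta_rx_i)^t\Gamma_{ri}^{-1}(y-\tilde\beta_rx_i)\Big).$$

*The two dominations.* Let $w=y-\beta_rx_i$. The first part of (4.1) gives
$$\tilde E\log g_{ri}(y)\ge\log c_r'-\tfrac12w^t\Gamma_{ri}^{-1}w\ge\log\big(\pi_r\varphi_r(y|x_i)\big).$$
The function $(z_r)\mapsto\log\sum_re^{z_r}$ is convex and increasing, so
$$\log s(y|x_i)\le\tilde E\log g_i(y). \tag{4.2}$$

Next, we drop the term quadratic in $\zeta$ and use the second part of (4.1):
$$\tilde Eg_{ri}(y)\le c_r'\exp\Big(\frac{u_{ri}}2-\frac12w^t\big(\Gamma_{ri}^{-1}-d_{ri}^2\Gamma_{ri}^{-2}\big)w\Big).$$
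For $\gamma\ge2d^2$ we have $(\gamma-d^2)(\gamma+2d^2)\ge\gamma^2$. Hence
$$\Gamma_{ri}^{-1}-d_{ri}^2\Gamma_{ri}^{-2}\succeq(\Gamma_{ri}+2d_{ri}^2I)^{-1}\succeq(\Sigma_r+5\delta_{ri}^2I)^{-1},$$
and therefore
$$\tilde Eg_i\le e^{1/n}\bar s_i. \tag{4.3}$$

*Coding.* The function $g$ is described by the number of components and, for each $r$, by $j_r,J_r,c_r',\Gamma_r$ and the sampled matrices. Give the weight $2^{-j_r-1-J_r}$ to the pair $(j_r,J_r)$, and uniform weights to the other items. Each sampled matrix has $2pq+1$ possible values. We obtain weights $e^{-\Delta(g)}$ whose sum is at most one, with
$$\Delta(g)\lesssim\sum_r\big(L+\log(1+\delta_r)+L\rho_r^2/\delta_r^2\big).$$
The random variable
$$V=\sum_ge^{-\Delta(g)}\prod_{i=1}^n\frac{\big(g_i(Y_i)/s_0(Y_i|x_i)\big)^\alpha}{\int g_i^\alpha s_0^{1-\alpha}}$$
has expectation at most one. So $Z=0\vee\log V$ satisfies $P(Z>z)\le e^{-z}$, and for every $g$,
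$$\alpha\sum_i\log\frac{g_i(Y_i)}{s_0(Y_i|x_i)}\le\sum_i\log\int g_i^\alpha s_0^{1-\alpha}+\Delta(g)+Z .$$
We apply $\tilde E$, the data being fixed. On the left we use (4.2). On the right, Jensen's inequality and (4.3) give
$$\tilde E\log\int g_i^\alpha s_0^{1-\alpha}\le\frac\alpha n+\log\int\bar s_i^{\,\alpha}s_0^{1-\alpha}.$$
We conclude with $\log z\le z-1$. ∎

### 4.2. Proof of Proposition 3.2

We fix $i$ and drop it from the notation, so that $\delta_r$ now stands for $\delta_{ri}$. We have $q\alpha\le1$ and $\alpha\log(nA_\Sigma)\le1$.

Assume first that $\delta_r>1\vee\sigma_r$ for some $r$, and let $\delta$ be the largest such $\delta_r$. Then $\delta_l/\sigma_l\le\delta\sqrt{A_\Sigma}$ for all $l$. By Hölder's inequality and (3.1),
$$\int\bar s^{\,\alpha}s_0^{1-\alpha}\le\Big(\int\bar s\Big)^\alpha\lesssim(\delta\sqrt{A_\Sigma})^{q\alpha}\lesssim\delta .$$
Since $\tau_r\le1\vee\sigma_r$, the corresponding term of the claimed bound is $CL^4\delta$. This settles the first case.

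Assume now that $\delta_r\le1\vee\sigma_r$ for all $r$. Then $(\int\bar s)^\alpha\lesssim1$. Let $M=4L^3$ and $E_r=\{Q_r\le M\}$, and put
$$f=\sum_r\big(\bar s_r\mathbf 1_{E_r}+\pi_r\varphi_r\mathbf 1_{E_r^c}\big),$$
so that $s\le f\le\bar s$. As $P(\chi_q^2>M)\le2^{q/2}e^{-M/4}$,
$$\int(\bar s^{\,\alpha}-f^\alpha)s_0^{1-\alpha}\le\Big(\int(\bar s-f)\Big)^\alpha\lesssim e^{-\alpha M/4}\le\frac1n. \tag{4.4}$$

Diagonalizing $\Sigma_r$, we see that on $E_r$
$$\log\frac{\bar s_r}{\pi_r\varphi_r}\le\frac{\delta_r^2}{2\sigma_r^2}(1+5Q_r)\le3M\frac{\delta_r^2}{\sigma_r^2}.$$
Since $1-e^{-z}\le1\wedge z$ and $3\alpha M\ge1$, it follows that
$$f^\alpha-s^\alpha\le3\alpha M\,\bar s^{\,\alpha}\sum_rv_r\mathbf 1_{E_r}.$$
Let $p_r=\int_{E_r}s_0$. Hölder's inequality and $n^\alpha\le e$ give $\int_{E_r}\bar s^{\,\alpha}s_0^{1-\alpha}\lesssim p_r^{1-\alpha}\le e(p_r+1/n)$. Thus
$$\int(f^\alpha-s^\alpha)s_0^{1-\alpha}\lesssim\alpha M\sum_rv_rp_r+\frac Ln. \tag{4.5}$$

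It remains to bound $p_r$. Put $\tilde\sigma=\sigma_r\vee\delta_r$, so that $v_r=\delta_r^2/\tilde\sigma^2$. The shortest axis of the ellipsoid $E_r$ has length $O(\sqrt M\tilde\sigma)$. If $q\ge2$, the next one has length $O(\sqrt M\tilde\sigma\sigma_r'/\sigma_r)$. By Assumption 1.1,
$$p_r\lesssim M\min\Big(\tilde\sigma,\ \tilde\sigma^2\frac{\sigma_r'}{\sigma_r}\Big),\qquad\text{and so}\qquad v_rp_r\lesssim\frac{M\delta_r^2}{\tau_r\vee\delta_r}.$$
Adding (4.4) and (4.5) finishes the proof. ∎

### 4.3. Proof of Proposition 3.3

Let $f,f_0$ be nonnegative integrable functions and $h^2=\int(\sqrt f-\sqrt{f_0})^2$. For every measurable set $B$, the triangle inequality in $L^2(B)$ gives
$$\bigg|\Big(\int_Bf\Big)^{1/2}-\Big(\int_Bf_0\Big)^{1/2}\bigg|\le h. \tag{4.6}$$

(1) Let $B$ be the slab of half-width $\sigma_r$, centered at $\beta_rx_i$ and orthogonal to the shortest axis of $\Sigma_r$. By (4.6) and Assumption 1.1,
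$$0.68\,\pi_r\le\int_Bs\le2\int_Bs_0+2h_i^2\le4\sigma_r+2h_i^2 .$$
We then average over $i$. This argument does not use that the weights add up to one.

(2) Since $\tau_r\ge A_\Sigma^{-1/2}\vee a_S$, we must have $\theta_0=a_\pi$ or $\theta_0=a_H$. In the first case, (1) gives $\theta_0\le\pi_r\le\theta_0/2+3H^2$. In the second case, $\sigma_l\le\sigma_r/\theta_0\le1/(12k)$ for all $l$. Then (1), applied to the heaviest component, gives $H^2\ge1/(6k)$.

(3) Assume that $\pi_r>4\sigma_r^2/(K\tau_r)=4\sigma_r(\sigma_r'\wedge1)/K$. It is enough to prove that $h_i^2\ge K^{-b_0}\pi_r/3$ for each $i$. If $q=1$, this follows directly from Lemma 5.1.

If $q\ge2$, take orthonormal coordinates $y=(y_1,y')$ that diagonalize $\Sigma_r$, with first variances $\sigma_r^2$ and $\sigma_r'^2$. Let $\gamma$ and $\psi$ be the densities of $y'$ under $s_0(\cdot|x_i)$ and under $\varphi_r(\cdot|x_i)$.

Fix $y'$ and divide $s_0$ and $s$ by $\gamma(y')$. As functions of $y_1$, the first becomes a Gaussian density of variance one. The second becomes a nonnegative combination of $k$ Gaussian densities, in which the $r$-th has standard deviation $\sigma_r$ and weight $w(y')=\pi_r\psi(y')/\gamma(y')$. We apply Lemma 5.1 on each such line and integrate against $\gamma$:
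$$h_i^2\ge K^{-b_0}\pi_r\int_{\{w\ge\sigma_r/K\}}\psi .$$

On the set $\{w<\sigma_r/K\}$ we have $\psi\le\gamma/(4(\sigma_r'\wedge1))$. If $\sigma_r'\ge1$, this set has $\psi$-probability at most $1/4$. If $\sigma_r'<1$, consider the slab where $y_2$ is within $\sigma_r'$ of its mean under $\psi$. It has $\gamma$-probability at most $0.8\,\sigma_r'$, and its complement has $\psi$-probability at most $0.32$. So the set has $\psi$-probability at most $0.2+0.32$. In both cases the integral above is at least $1/3$. ∎

## 5. Some details

### 5.1. A thin component cannot be hidden

**Lemma 5.1.** *Let $f_0$ be a Gaussian density on $\mathbb R$ with variance one. Let $f=\sum_{l=1}^kw_lf_l$, where $w_l\ge0$ and $f_l$ is the density of $\mathcal N(\mu_l,\nu_l^2)$. Put $h^2=\int(\sqrt f-\sqrt{f_0})^2$ and $b_0=2^{k+1}$, and let $K$ be larger than a constant depending on $k$. If $\nu_1\le K^{-b_0}$ and $w_1\ge\nu_1/K$, then $h^2\ge K^{-b_0}w_1$.*

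**Proof.** We may take $\mu_1=0$. Assume that $h^2<K^{-b_0}w_1$. As in Proposition 3.3(1), we have $w_l\le6\nu_l+3h^2$ for all $l$. For $l=1$ this gives $w_1\le12\nu_1$, and so $h^2\le\nu_1$.

Put $\ell_l=\nu_l\vee|\mu_l|$ and $R_j=\nu_1K^{2^{j+1}-2}$. Since $\ell_1=R_0$, one of the $k$ intervals $(R_j,R_{j+1}]$, $0\le j<k$, contains no $\ell_l$. Call it $(R,R']$. Then
$$8R\le R'\le1,\qquad\frac{R^2}{R'}=\frac{\nu_1}{K^2}\le\frac{w_1}K,\qquad R\le K^{2^k+1}w_1 .$$
Let $B=[-R,R]$, $B'=[2R,4R]$ and $T(g)=\int_Bg-\int_{B'}g$.

If $\ell_l\le R$, then $\mu_l$ is closer to the center of $B$ than to the center of $B'$, so $T(f_l)\ge0$. Moreover $T(f_1)\ge1/2$.

If $\ell_l>R'$, then on $[-4R,4R]$ we have
$$|f_l'(y)|\lesssim(\nu_l\vee|y-\mu_l|)^{-2}\lesssim\ell_l^{-2}.$$
Since $w_l\le6\nu_l+3\nu_1\le9\ell_l$, we get $w_l|T(f_l)|\lesssim R^2/R'$. Also $|T(f_0)|\lesssim R^2\le R^2/R'$.

Altogether, $T(f-f_0)\ge w_1/2-Cw_1/K\ge w_1/4$. On the other hand, $f_0$ gives mass at most $R$ to each of $B$ and $B'$. So (4.6) yields
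$$|T(f-f_0)|\le4h\sqrt R+2h^2\le w_1\big(4K^{(2^k+1-b_0)/2}+2K^{-b_0}\big)\le6w_1K^{-1/2}.$$
This is a contradiction for large $K$. ∎

### 5.2. From $D_\alpha$ to the Kullback–Leibler loss

The truncation used here is classical; see Wong and Shen [16] for the Hellinger distance.

**Lemma 5.2.** *Assume that $E\exp(|Y_i|^2/A^2)\le2$ for all $i$, and that the density $s$ satisfies (3.4). Let $\alpha=L^{-2}$ and $n\ge C$. Then*
$$KL_n(s_0,s)\le(1+C/L)D_\alpha(s_0,s)+C/n ,$$
*where the constants may depend on $A$.*

**Proof.** Let $U_i=\log(s/s_0)(Y_i|x_i)$ and $F(z)=e^z-1-z$. The loss $KL_n$ is finite by (3.4), and $Ee^{U_i}\le1$. Hence
$$KL_n-D_\alpha=\frac1{n\alpha}\sum_iEF(\alpha U_i),\qquad\frac1n\sum_iEF(U_i)\le KL_n .$$
Let $M>0$. We have three bounds:

- for $z\ge0$, $F(\alpha z)\le\alpha^2F(z)$;
- for $-M\le z\le0$, $F(\alpha z)\le\alpha^2z^2/2\le\alpha^2(1+M/2)F(z)$, because $F(z)\ge z^2/(2+|z|)$;
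- for $z<-M$, $F(\alpha z)\le\alpha|z|$.

Take for $M$ a large enough multiple of $L$. By (3.4) and the tail assumption, $E\big[|U_i|\mathbf 1_{\{U_i<-M\}}\big]\le C/n$. Therefore $KL_n-D_\alpha\le(C/L)KL_n+C/n$, which gives the result. ∎
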